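# Uniform price auction with quantity constraints: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reconsider the main result of Yoon (2024), that an iterative procedure finds a Nash equilibrium outcome of the uniform price auction with flat demands, quantity constraints and one bid per bidder. A three-bidder example shows that this is false as stated. Under complete information, with ties broken in order of value, one short argument gives a necessary and sufficient condition for the result to hold. It also gives a corrected rule that finds an equilibrium in every instance: minimize the procedure's indifference prices over all steps at once. A two-bidder example with a privately known value shows that no mechanism implements either rule in dominant strategies.

Keywords: uniform price auction, capacity constraint, demand reduction, pure strategy equilibrium

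JEL Classification: C72; D44; D82

## 1 Introduction

We consider a uniform price auction in which each bidder has a constant marginal value up to a quantity limit and names one price for that whole quantity. In its procurement form, this is a standard model of a wholesale electricity market.

Yoon (2024) proposes a procedure that removes bidders in increasing order of value until either the remaining demand equals the supply or someone prefers to accept the residual supply. His main result, Proposition 1, asserts that the outcome is a Nash equilibrium outcome under complete information. (We refer throughout to the arXiv version.)

That statement cannot be proved at full strength, because it is false. In Section 2, a bidder can guarantee more than the procedure gives her, whatever the others bid. We prove two statements in its place. Both assume complete information and ties broken in order of value, and both allow any number of bidders with arbitrary values and quantities.

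- A single minimization always yields an equilibrium of the form Yoon describes. The price is a bidder's value or zero, the bidders with the highest values win, and at most one winner is rationed (Proposition 2).
- The original procedure yields an equilibrium outcome if and only if every winner earns at least the value of the units that her rivals together cannot absorb. We also give the exact condition when bids may not exceed values (Proposition 3).

Both follow from one observation. A profitable deviation is never better than conceding just enough units to accommodate everyone whose value exceeds the new price. The equilibrium argument needs no induction over steps and treats the price setter, the other winners and the losers together.

Yoon's two other claims also need amendment. His condition for a low price equilibrium is insufficient, and we replace it with a result on all pure equilibria in which bids do not exceed values (Proposition 4). Dominant strategy implementation of the procedure fails for every mechanism, already with two bidders (Proposition 5).

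Equilibria in which one bidder sets the price are familiar from von der Fehr and Harbord (1993) and Fabra *et al.* (2006). Crawford *et al.* (2007) study equilibria in which all the other bidders bid truthfully; see also de Frutos and Fabra (2012). The indifference prices that we minimize are Yoon's.

The closest work is Caragiannis *et al.* (2025), whose Theorem 7 gives a pure equilibrium of the procurement auction with integer costs and bids. Existence as such is therefore not new. They select the producer with the highest best response, taken over all profiles in which each rival bids her cost or one unit more, and they check the different classes of producers separately. Their Lemma 1 is the counterpart of our Lemma 1(b), and they use rounded indifference prices to bound equilibrium prices. We use the indifference prices to select the price setter. This removes the best response computation and the price grid, and lets the same argument decide when Yoon's outcome is an equilibrium outcome. We do not reprove their price bounds, and our proofs rely on no outside result.

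Section 2 gives the counterexample. Section 3 proves the corrected statements, and Section 4 concludes. Two bookkeeping lemmas are proved in the Appendix.

## 2 A three-bidder case

In Yoon's procedure, each remaining bidder has a maximum bid. If the other remaining bidders can absorb the supply, this is her value. Otherwise it is the price at which her whole demand is exactly as attractive as the residual supply, where the latter is bought at the value of the bidder last dropped (initially at zero). The bidder with the lowest maximum bid takes her residual supply if it is positive, and is dropped otherwise.

**Example 1.** Let the supply be $6$, the values $(4,3,2)$ and the quantity constraints $(4,4,1)$.

In step 1, bidders 1 and 2 each face a residual supply of one unit, and bidder 3 faces none. The maximum bids are $(3,\,9/4,\,2)$, so bidder 3 is dropped. In step 2, bidders 1 and 2 each face a residual supply of two units at price $2$, and the maximum bids are $(3,\,5/2)$. The procedure stops with price $2$ and allocation $(4,2,0)$. Bidder 2 earns $2(3-2)=2$.

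Her rivals, however, demand only five units in total. By bidding zero she wins at least one unit, the lowest winning bid is zero, and she earns at least $3$. Hence no Nash equilibrium produces the procedure's outcome, under any tie-breaking rule.

The procedure treats the value of a dropped bidder as a floor on the price. But a small bidder can be cheaper to accommodate than to exclude. All the comparisons above are strict, so the failure survives small changes in the data. The example also applies to Proposition 1 of Yoon (2026) on consignment auctions, with all endowments set to zero.

## 3 The main characterization

A supply $m>0$ is sold to $n\ge2$ bidders with values $v_1\ge\dots\ge v_n>0$ and quantity constraints $q_j>0$, where $\sum_j q_j>m$. Put $v_{n+1}=0$. Since nobody can receive more than $m$, we replace $q_j$ by $\min\{q_j,m\}$.

Bidder $j$ submits a bid $b_j\ge0$. Bidders are served in decreasing order of bids until the supply runs out. Ties favor the lower index, in line with Yoon's priority convention. A *winner* is a bidder who receives a positive quantity, and the price is the lowest bid of a winner. In particular, any bid above the price is served in full. Bidder $j$ earns $x(v_j-p)$ from $x$ units at price $p$.

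An *equilibrium* is a pure Nash equilibrium under complete information. It is *without overbidding* if $b_j\le v_j$ for all $j$. Deviations are never restricted.

### 3.1 A direct rule for finding an equilibrium

Let $E_r=q_1+\dots+q_r-m$ be the excess demand of the first $r$ bidders, with $E_0=-m$. Let $c$ be the least index with $E_c\ge0$. For $i\le r\le n$, define
$$
w(i,r)=(q_i-E_r)(v_i-v_{r+1}),\qquad t(i,r)=v_{r+1}+\frac{E_r}{q_i}\,(v_i-v_{r+1}).
$$
The *threshold* $t(i,r)$ is Yoon's indifference price $\bar b_i$ when $r$ bidders remain. It satisfies
$$
w(i,r)=q_i\bigl(v_i-t(i,r)\bigr). \tag{1}
$$

A *concession* is a pair $(i,r)$ with $i\le r$ and $0\le E_r<q_i$, where we require $i=r$ if $v_r=v_{r+1}$. Its threshold lies between $v_{r+1}$ and $v_i$. The pair $(c,c)$ is always a concession, because $E_c-q_c=E_{c-1}<0$.

The *outcome* of a concession $(i,r)$ has price $p=v_{r+1}$. Bidder $i$ receives $q_i-E_r$, every other bidder $j\le r$ receives $q_j$, and the rest receive nothing. Write $t=t(i,r)$, let $u_j$ be the payoffs in this outcome, and put $z^+=\max\{z,0\}$. By (1) and $p\le t\le v_i$,
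$$
u_j=q_j(v_j-p)^+\ \text{ for } j\ne i,\qquad u_j\ge q_j(v_j-t)^+\ \text{ for all } j. \tag{2}
$$
A bid profile *supports* the concession if
$$
b_i=p,\qquad b_j\ge\min\{v_j,t\}\ \text{ for } j\le r,\ j\neq i,\qquad b_j=v_j\ \text{ for } j>r. \tag{3}
$$
For instance, bidder $i$ may bid $p$ while everyone else bids her value.

**Lemma 1.** *(a) A profile that supports a concession produces its outcome.*

*(b) Suppose that $j\le s$, $E_s\ge0$, and $b_l\le v_l$ for all $l>s$. Then bidder $j$ earns at least $w(j,s)$ by bidding $v_{s+1}$.*

Both parts are read off from the order of service; see the Appendix. The following test is the heart of the paper.

**Proposition 1.** *For a concession $(i,r)$ with threshold $t\le v_c$, the following are equivalent.*

*(i) $u_j\ge w(j,s)$ for every concession $(j,s)$.*

*(ii) Every supporting profile is an equilibrium.*

*(iii) The outcome arises in an equilibrium without overbidding.*

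Proof: We get (iii) from (ii) by letting everyone except $i$ bid her value, and (i) from (iii) by Lemma 1(b).

To get (ii) from (i), suppose that bidder $j$ deviates from a supporting profile and obtains $x$ units at price $\pi$, with $x(v_j-\pi)>u_j$. Since $x\le q_j$, (2) gives
$$
x>0,\qquad \pi<v_j,\qquad \pi<t,\qquad\text{and}\quad \pi<p\ \text{ if } j\ne i.
$$
Let $s$ be the number of bidders whose values exceed $\pi$. Then $j\le s$ and $v_s>\pi\ge v_{s+1}$. Also $E_s\ge0$, because $\pi<t\le v_c$.

By (3), each of the bidders $1,\dots,s$ other than $j$ bids above $\pi$, and so is served in full. Hence $0<x\le q_j-E_s$. Thus $(j,s)$ is a concession with
$$
w(j,s)\ge x(v_j-\pi)>u_j,
$$
contrary to (i). *Q.E.D.*

The corrected main result follows at once.

**Proposition 2.** *Let $(i,r)$ have the smallest threshold among all concessions. Then every supporting profile is an equilibrium. The price is $v_{r+1}$, bidder $i$ receives $m-\sum_{j\le r,\,j\ne i}q_j$, every other bidder $j\le r$ receives $q_j$, and the rest receive nothing.*

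Proof: We have $t\le t(c,c)\le v_c$. For every concession $(j,s)$, (1) and (2) give
$$
u_j\ge q_j(v_j-t)\ge q_j\bigl(v_j-t(j,s)\bigr)=w(j,s).
$$
Apply Proposition 1. *Q.E.D.*

We turn to Yoon's procedure, which minimizes within one step at a time. In our notation it starts from $r=n$ and runs as follows.

1. Choose $i\le r$ to minimize $\min\{v_i,t(i,r)\}$. If $E_r=0$, all bidders tie and we take $i=r$. If $v_i=v_r$, renumber the remaining bidders of this value so that $i=r$.
2. If $E_r<q_i$, stop with the outcome of $(i,r)$. Otherwise drop bidder $i$ and repeat with $r-1$.

Ties in the auction are broken by the final numbering. Stopping with $E_r>0$ is the first case of the price formula in Yoon's Proposition 1. Stopping with $E_r=0$ covers both his second case, in which the remaining bidders exactly absorb the supply, and his step $n$.

**Lemma 2.** *The procedure stops at a concession $(i,r)$ with $t(i,r)\le v_r$.*

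The proof is in the Appendix. We can now say exactly when Yoon's Proposition 1 is true.

**Proposition 3.** *Let $(i,r)$ be a concession with $t\le v_r$, such as the one at which the procedure stops.*

*(a) Its outcome arises in an equilibrium without overbidding if and only if*
$$
u_j\ge w(j,s)\quad\text{whenever } j\le r<s\le n. \tag{4}
$$
*In that case every supporting profile is an equilibrium.*

*(b) Its outcome arises in some equilibrium if and only if*
$$
u_j\ge\Bigl(m-\sum_{l\ne j}q_l\Bigr)v_j\quad\text{for all } j\le r, \tag{5}
$$
*where the sum runs over all $n-1$ rivals of $j$.*

Proof: Both conditions are necessary by Lemma 1(b). For (5), take $s=n$, so that the lemma places no restriction on bids.

Assume (4). Since $t\le v_r\le v_c$, it suffices to check Proposition 1(i) for each concession $(j,s)$.

- If $s<r$, then $t(j,s)\ge v_{s+1}\ge v_r\ge t$, and (1) and (2) apply.
- If $s=r$, the outcome gives $j$ at least $q_j-E_r$ units at price $v_{r+1}$, so $u_j\ge w(j,r)$.
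- If $s>r$, then $j\le r$, since otherwise $E_s\ge E_r+q_j\ge q_j$. So (4) applies.

Assume (5), and raise the values of bidders $r+1,\dots,n$ to $p$. Then $(i,r)$ is still a concession, with the same outcome, threshold and payoffs. Condition (4) now holds: for $s=n$ it is (5), and for $r<s<n$ we have $w(j,s)\le w(j,r)\le u_j$. By (a), the outcome arises in an equilibrium of the modified auction. Restoring the true values affects only bidders who receive nothing, and can only lower their payoffs from deviating. So the same bids remain an equilibrium. *Q.E.D.*

Condition (4) says that no winner regrets having passed up the residual supply at an earlier step. This is the check that the procedure omits. When it holds, the bids Yoon prescribes in his case [1], with dropped bidders bidding their values, satisfy (3) and form an equilibrium.

With two bidders, the procedure always satisfies (4). There is nothing to check if $r=2$. If $r=1$, then bidder 2 was dropped, so $t(1,2)\ge v_2$ and $u_1=q_1(v_1-v_2)\ge w(1,2)$. Condition (4) also holds when all $q_j$ are equal, since then $E_s\ge q_j$ for $s>r$. Condition (5) holds whenever every set of $n-1$ bidders can absorb the supply.

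**Example 2.** In Example 1, the concessions are $(1,2)$, $(2,2)$, $(1,3)$ and $(2,3)$, with thresholds $3$, $5/2$, $3$ and $9/4$. Proposition 2 selects $(2,3)$. The bids $(4,0,2)$ form an equilibrium with price zero and allocation $(4,1,1)$. The procedure computes the decisive threshold $9/4$ in its first step and then discards it.

**Example 3.** Add to Example 1 a fourth bidder with $v_4=1/2$ and $q_4=6$. The procedure drops bidders 4 and 3 and again stops at $(2,2)$. Now (5) holds, but (4) fails because $w(2,3)=5/2>2=u_2$. The outcome is thus an equilibrium outcome only with overbidding, for instance with the bids $(4,2,2,2)$.

Yoon's Proposition 2 asserts that, if every $q_j<m$, the only equilibrium is a low price one in which some bidder settles for part of her demand. This hypothesis is not enough. Take $m=2$, values $(3,2,1)$ and unit demands. By our Proposition 2, there is an equilibrium with price $1$ in which bidders 1 and 2 are served in full, so nobody reduces demand. The following statement does hold.

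**Proposition 4.** *In every equilibrium without overbidding, each bidder whose value exceeds the price is a winner, and the price is at most $v_{c+1}$. If $E_c>0$ and $v_c>v_{c+1}$, then some winner whose value exceeds the price receives only part of her demand.*

Proof: Let $p$ be the price. The bids above $p$ demand less than $m$ in total. A loser with value above $p$ would therefore gain by bidding strictly between $p$ and her value. This proves the first claim.

Suppose that $p>v_{c+1}$. Winners have values at least $p$, so they are among $1,\dots,c$. They include $c$, because $E_{c-1}<0$. Hence $v_c>v_{c+1}$ and $w(c,c)>0$. By Lemma 1(b), bidder $c$ has a positive payoff, so $v_c>p$. The winners are thus exactly $1,\dots,c$. The last one served, say $h$, earns $(q_h-E_c)(v_h-p)<w(h,c)$, contrary to Lemma 1(b).

Under the final hypotheses, bidders $1,\dots,c$ all have values above $p$. They all win, and they cannot all be served in full. *Q.E.D.*

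### 3.2 No dominant strategy implementation

Yoon also claims that an ascending auction implements the procedure's outcome in dominant strategies when values are private information. The obstacle here lies in the outcomes themselves, so no other auction rules can overcome it.

**Proposition 5.** *Let $m=2$, $(q_1,q_2)=(2,1)$ and $v_1=4$, and let $v_2\in\{1,3\}$ be known only to bidder 2. For each $v_2$, select the outcome of any equilibrium without overbidding of the complete information auction. No mechanism, static or dynamic, implements this selection in dominant strategies. In particular, none implements Yoon's procedure or the rule of Proposition 2.*

Proof: The allocation is either $(2,0)$ or $(1,1)$. By Lemma 1(b), bidder 1 earns at least $w(1,1)=2(4-v_2)$ and at least $w(1,2)=4$.

If $v_2=1$, bidder 1 earns at least $6$. She must receive both units, so bidder 2 earns zero.

If $v_2=3$, bidder 1 could receive both units only at a price of at most $2$. Bidder 2 would then lose at a price below her value, contrary to Proposition 4. So the allocation is $(1,1)$, and the price is zero because bidder 1 earns at least $4$.

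In a mechanism with these outcomes, bidder 2 with value $1$ gains a free unit by following the strategy of value $3$. Her own strategy is therefore not even a best response. Finally, both rules make such a selection, by Proposition 2 and the two-bidder case of Proposition 3(a). *Q.E.D.*

### 3.3 Extensions

Propositions 1–3 remain true if the price is the highest bid not served in full. Winners still bid at least the price, and bids above the price are still served in full. A supporting profile still has price $p$, set by bidder $i$ if $E_r>0$ and by bidder $r+1$ if $E_r=0$.

A reserve price below $v_n$ is handled by subtracting it from all values and bids. Proposition 2 carries over to procurement with a price cap above all costs, by subtracting costs and offers from the cap.

## 4 Conclusion

Yoon's procedure can fail because a bidder may prefer the residual supply of a step that has already passed. Its outcome is an equilibrium outcome exactly under (5), and arises without overbidding exactly under (4). Taking the smallest threshold over all concessions gives a complete information equilibrium in every instance. Neither rule can in general be implemented in dominant strategies, so bidding under private information requires a separate analysis.

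## Appendix

**Proof of Lemma 1:** (a) Bidders $1,\dots,r$ bid at least $p$ and the rest bid at most $p$, so the former are served first. If $E_r=0$, they are all served in full. If $E_r>0$, bidder $i$ is the last of them to be served. This is clear when $i=r$. When $i<r$, we have $v_i\ge v_r>p$, hence $t>p$, and the others among them bid above $p$. In all cases bidder $i$ receives $q_i-E_r>0$, nobody after $r$ wins, and the price is $p$.

(b) The bid $v_{s+1}\le v_j$ cannot lead to a loss, so we may assume that $q_j-E_s>0$. With this bid, $j$ is served before every bidder $l>s$. She therefore receives at least $q_j-E_s$ units, at a price of at most $v_{s+1}$. *Q.E.D.*

**Proof of Lemma 2:** Initially $E_n>0$. In every round, the chosen bidder satisfies $\min\{v_i,t(i,r)\}\le v_r$, by comparison with bidder $r$.

If $E_r\ge q_i$, then $t(i,r)\ge v_i$. Hence $v_i=v_r$, so $i=r$ and $E_{r-1}=E_r-q_r\ge0$. Since $E_0<0$, the procedure must stop, and it does so with $0\le E_r<q_i$.

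At that point $t(i,r)\le v_i$, and so $t(i,r)\le v_r$. If $v_r=v_{r+1}$, this inequality forces $E_r(v_i-v_r)=0$, and then $i=r$ by the conventions of the procedure. Thus $(i,r)$ is a concession. *Q.E.D.*

## References

Caragiannis, I., Jiang, Z., Skoulakis, S. (2025), "Rethinking pricing in energy markets: Pay-as-bid vs pay-as-clear," arXiv:2507.06035.

Crawford, G., Crespo, J., Tauchen, H. (2007), "Bidding asymmetries in multi-unit auctions: Implications of bid function equilibria in the British spot market for electricity," *International Journal of Industrial Organization* 25, 1233-1268.

de Frutos, M.-Á., Fabra, N. (2012), "How to allocate forward contracts: The case of electricity markets," *European Economic Review* 56, 451-469.

Fabra, N., von der Fehr, N.-H. M., Harbord, D. (2006), "Designing electricity auctions," *Rand Journal of Economics* 37, 23-46.

von der Fehr, N.-H. M., Harbord, D. (1993), "Spot market competition in the UK electricity industry," *Economic Journal* 103, 531-546.

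Yoon, K. (2024), "Uniform price auction with quantity constraints," arXiv:2409.04047.

Yoon, K. (2026), "Demand reduction and initial endowments in consignment auctions," arXiv:2607.03648.
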